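# The Minimum Energy of Nonconvex Personalized Federated Learning Is, up to Logarithms, the Cost of a Sample Survey

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) served by unmanned aerial vehicles (UAVs), the energy of a round is a nonadditive function of the scheduled devices. We determine, within a squared logarithm, the least energy needed to reach an ε-stationary shared backbone. The result is a worst-case statement for smooth nonconvex losses in high dimension. It allows arbitrary round costs, random reception that is independent across rounds, and any heterogeneity model given by normalized quadratic constraints on gradient differences. The answer is $W+\Gamma L\Delta/\varepsilon^2$. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, $W$ is the cost of hearing every device once, and $\Gamma$ measures the cost of estimating an average by a sample survey. A schedule that never looks at the gradients attains the upper bound. The lower bound holds for randomized protocols that evaluate gradients at broadcast backbones, even with free feedback whose length does not grow with the dimension. Under per-device or mean-square smoothness it also allows local epochs. In those cases, gradient-norm scheduling of $K$ devices saves at most a factor $O(\log^2K)$ in the worst case. We also derive explicit rates for spatially correlated data and unreliable uplinks.

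## I. Introduction

Guo, Liu and Lorenzo [1] study personalized FL in which battery-limited UAVs aggregate a shared backbone while each device keeps its own head [2]. They ask for the best model that a given energy budget can buy. Their scheduler collects gradient norms, which are nearly free to report, and selects the top-$\alpha$ fraction of devices. Their convergence bound has a floor caused by selection bias. It does not say how much energy is necessary, or whether the norm reports reduce that amount.

Their energy model makes these questions difficult. Scheduled devices share bandwidth, every UAV hovers until the slowest link finishes, and the choice of aggregating UAV changes the delays. The cost of a round is therefore not a sum over devices or links. Existing optimality theorems each fix one cost structure and one heterogeneity assumption.

We treat both as arbitrary inputs. Our contributions are as follows.

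- We reduce the training problem to a finite-dimensional estimation problem. The worst-case minimum energy lies between $c(W+\Gamma R)$ and $W+200J^2\Gamma R$, where $R=L\Delta/\varepsilon^2\ge5$ and $J=\lceil\log_2(2W/\Gamma)\rceil$. The constants $W$ and $\Gamma$ depend only on the wireless medium and the heterogeneity model. The upper bound has no selection-bias floor.

- We bound the worst-case value of scheduling feedback. In high dimension, finite-precision norms, ranks or losses can save at most a factor $O(J^2)$. Under the smoothness assumptions of [1], this factor is $O(\log^2K)$, even with local epochs.

- We solve two systems explicitly. If gradient differences vary in a Lipschitz manner over a planar grid of devices, $O(K+R\log^2K)$ uploads suffice, compared with the general rate $K+\sqrt K R$. Under mean-square smoothness, if uplinks succeed independently and the worst has success probability $p$, the optimal number of rounds is $\Theta(W+R+R/(p\sqrt K))$.

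Section II discusses earlier work and Section III defines the model. Section IV gives the algorithm and the main theorems, Section V treats the two systems, and Section VI concludes. The main proofs are in the Appendix.

## II. Related Works

### A. Gradient-Aware Scheduling

Devices have been selected by update norm [3] and by local loss [4]. Chen et al. [5] use norms to choose unbiased sampling probabilities. These works and [1] analyze particular schedulers. They do not bound the energy of every possible scheduler from below.

### B. Variance Reduction and Communication Cost

With unit cost per gradient and mean-square smoothness, the optimal cost is $\Theta(K+\sqrt K R)$ [6], [7]. Tyurin et al. [8] extend the upper bound to general unbiased samplings. Jiang et al. [9] assign different costs to three ways of selecting clients and give algorithms for that model. Even [10] studies sampling along a Markov chain. Tyurin [11] obtains nearly optimal times for stochastic optimization on bandwidth-limited graphs, with lower bounds for zero-respecting methods. To our knowledge, no earlier result gives nearly matching bounds for arbitrary round costs or for general heterogeneity constraints.

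### C. Ideas Used Here

Our algorithm is a form of nested variance reduction [12]. It is arranged as in the binary-tree mechanism [13], which was applied to gradient differences in [14].

The lower bound uses the chains, random rotations and soft projections of [15]–[17]. The duality between randomized worst-case error and average-case error is classical in numerical integration [18], [19].

There are two new steps. We build a hard optimization instance from an arbitrary hard estimation instance, inside the same heterogeneity class. We then show that if no such instance exists, cheap surveys exist at every accuracy.

## III. Personalized Federated Learning over a General Medium

### A. System Model

Device $k\in\{1,\dots,K\}$ has loss $F_k(\theta,\phi_k)$, with backbone $\theta\in\mathbb R^d$ and head $\phi_k$. As in [1], the objective is
$$F(\theta)=\frac1K\sum_{k=1}^K f_k(\theta),\qquad f_k(\theta)=\min_{\phi_k}F_k(\theta,\phi_k).$$
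Devices fit their heads locally, and their own energy is not counted.

A *family* is a list $v=(v_1,\dots,v_K)$ of vectors in a Euclidean space. Its mean is $\bar v$. Given a set $\mathcal M$ of positive semidefinite $K\times K$ matrices, define
$$N(v)^2=\sup_{M\in\mathcal M}\sum_{k,l}M_{kl}\langle v_k,v_l\rangle .$$

**Assumption 1 (Heterogeneity model).** $N$ is finite and vanishes only at $v=0$. Moreover, $\|\bar v\|\le N(v)$, with equality when all $v_k$ coincide.

**Assumption 2 (Instances).** Each $f_k$ is differentiable, $F(0)-\inf F\le\Delta$, and
$$N\big((\nabla f_k(\theta)-\nabla f_k(\theta'))_k\big)\le L\|\theta-\theta'\|\quad\text{for all }\theta,\theta'.$$

In particular, $F$ is $L$-smooth. The usual choices are
$$N_\infty(v)=\max_k\|v_k\|,\qquad N_2(v)^2=\frac1K\sum_k\|v_k\|^2 .$$
Assumptions 1 and 2 of [1] give $N_\infty$, with $L=L_\theta+L_{\theta\phi}C_\star$ in the notation of that paper. Further constraints can express similarity within a cell or between nearby devices.

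Writing each $M$ as a sum of rank-one matrices shows that $N$ satisfies the triangle inequality. It also shows that, for every linear map $B$,
$$N\big((Bv_k)_k\big)\le\|B\|\,N(v).\tag{1}$$

### B. Communication and Energy Model

The UAVs jointly act as the server.

**Assumption 3 (Medium).** There is a finite set of actions. Action $a$ costs energy $c_a>0$ and produces a random set of *heard* devices with a known law $P_a$, independently of the past and of the losses. Every device is heard with positive probability under some action.

In [1], with fixed device positions, an action is a scheduled set together with a designated UAV. Its cost is the round energy $E(t)$ defined there, and the heard set is the scheduled set. The assumption also covers packet loss, multihop collection and flight tours. For independent finite-state fading, an action is a rule mapping the channel state to a decision, and $c_a$ is its mean energy.

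A *protocol* may be randomized. Each round proceeds as follows.

1. The server broadcasts a message that includes finitely many backbones. Every device evaluates $f_k$ and $\nabla f_k$ at them.
2. The server requests some number of feedback bits at no cost. These bits may be any function of the losses and the past.
3. The server chooses an action. Each heard device may send everything it knows.

The server eventually outputs $\hat\theta$. A protocol *with local epochs* also lets each device evaluate its loss and gradient at adaptively chosen points of its own.

The *size* of a run is its total number of rounds, evaluation points and feedback bits. Size may be arbitrarily large, but it will not be allowed to grow with $d$. Otherwise the free feedback could carry whole gradients.

## IV. Problem Formulation and Solution

### A. Problem Formulation

A protocol is *ε-accurate* if $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon^2$ on every instance. Let $E^\star$ be the infimum of the budgets $E$ with the following property. For some $n$ and every dimension $d$, there is an ε-accurate protocol with expected size at most $n$ and expected energy at most $E$ on every instance.

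Define $E^{\rm blind}\ge E^\star$ in the same way for protocols that use no feedback and whose actions do not depend on the losses.

The answer is expressed through a problem that involves no optimization. A *polling rule* chooses actions using only its own randomness and the sets heard so far, and then stops. Its outcome $A$ is the union of those sets.

- Let $W$ be the least expected energy needed to hear every device.
- A *survey* is a polling rule together with real weights $w_k$ that vanish outside $A$. It has error $\delta$ if every family satisfies
$$\mathbb E\Big\|\sum_kw_kv_k-\bar v\Big\|^2\le\delta^2N(v)^2.$$
Let $q(\delta)$ be the infimum of the expected energies of such surveys.
- For a family $b$ with $\bar b\ne0$, let $\Pi_A$ project onto $\operatorname{span}\{b_k:k\in A\}$. The set $A$ *captures* $b$ if $\|\Pi_A\bar b\|\ge\|\bar b\|/2$. Let $\tau(b)$ be the infimum of the expected energies of polling rules whose outcome captures $b$ almost surely.

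Define the **survey constant**
$$\Gamma=\sup\big\{\|\bar b\|\,\tau(b):N(b)\le1,\ \bar b\ne0\big\}.$$
A constant family shows that $\Gamma\ge\min_ac_a$. Since $\|\bar b\|\le1$ and $\tau(b)\le W$, also $\Gamma\le W$.

**Proposition 1 (Survey duality).** Under Assumptions 1 and 3,
$$\Gamma/3\le\sup_{\delta>0}\delta\,q(\delta)\le16\Gamma .$$

**Theorem 1 (Minimum energy).** Let Assumptions 1–3 hold, let $R=L\Delta/\varepsilon^2\ge5$, and put $J=\lceil\log_2(2W/\Gamma)\rceil$. For an absolute constant $c>0$,
$$c\,(W+\Gamma R)\ \le\ E^\star\ \le\ E^{\rm blind}\ \le\ W+200J^2\,\Gamma R .$$
If $K\ge2$ and $N\le N_\infty$, which includes $N_2$ and $N_\infty$, then $J\le\lceil\log_2(6K)\rceil$ and the lower bound also holds with local epochs.

### B. Solution Algorithm

Let $v_k(t)$ be the gradient that device $k$ computes at $\theta_t$, with the same value reused whenever it is needed. To allow inexact heads and minibatch noise, assume only that
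$$\mathbb E\,N\big((v_k(t)-\nabla f_k(\theta_t))_k\big)^2\le\nu^2,\tag{2}$$
with local randomness independent of the medium.

**Algorithm 1: Nested surveys**

*Input:* integers $J,T\ge1$ and positive numbers $\omega_0,\dots,\omega_{J-1}$ with sum at most 1.

Set $\theta_0=0$. For $t=0,\dots,T-1$:

1. If $2^J$ divides $t$, hear every device and set $g_t=\bar v(t)$.
2. Otherwise, let $2^j$ be the largest power of two dividing $t$. Run a fresh survey of error $\omega_j2^{-j}$ and set
$$g_t=g_{t-2^j}+\sum_kw_k\big(v_k(t)-v_k(t-2^j)\big).$$
3. Set $\theta_{t+1}=\theta_t-g_t/(3L)$.

*Output:* a uniformly random one of $\theta_0,\dots,\theta_{T-1}$.

Each round needs at most two broadcast backbones and one vector from each heard device. If actions determine the heard sets, the weights can be drawn in advance. The server then needs only weighted sums, so the intra-UAV and inter-UAV aggregation of [1] applies.

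### C. Convergence Analysis

**Theorem 2 (Convergence without selection bias).** Under Assumptions 1–3 and (2), Algorithm 1 satisfies
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{6L\Delta}{T}+18\nu^2 .$$
It is therefore ε-accurate when $\nu\le\varepsilon/6$ and $T=\lceil12R\rceil$. Consequently,
$$E^{\rm blind}\le W+12R\Big(2^{-J}W+\sum_{j<J}2^{-j}q(\omega_j2^{-j})\Big).\tag{3}$$

The logarithms disappear when the difficulty is concentrated near one or two accuracies.

**Proposition 2.** Let Assumptions 1–3 hold. Suppose that, for some $\kappa,\Gamma'>0$ and $\delta_1,\delta_2\in(0,1]$,
$$\delta q(\delta)\le\Gamma'\sum_{i=1}^2\min\{\delta/\delta_i,\ \delta_i/\delta\}^{\kappa}\quad\text{for all }\delta\in(0,1].$$
Then $E^{\rm blind}\le W+C_\kappa\Gamma'R$, where $C_\kappa$ depends only on $\kappa$.

### D. Complexity Analysis

Theorem 1 answers a worst-case stationarity version of the budget problem in [1]. With an expected budget $\hat E\ge2W$, the best guaranteed value of $\mathbb E\|\nabla F(\hat\theta)\|^2$ lies between constant multiples of
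$$\frac{L\Delta\,\Gamma}{\hat E}\qquad\text{and}\qquad J^2\,\frac{L\Delta\,\Gamma}{\hat E}.$$

The top-$\alpha$ rule and the rank-based UAV selection of [1] use finitely many bits per round, so they are protocols in our sense. Consider their system with fixed positions and $L$-smooth $f_k$. In high dimension, no scheduler of this kind improves on the worst-case energy of a blind schedule by more than $O(\log^2K)$. This does not exclude gains on particular data sets, such as those reported in [1].

## V. Two Systems Solved Explicitly

### A. Spatially Correlated Data

Place the devices at the points $p_k$ of a regular grid in $(0,1]^r$ with spacing $K^{-1/r}$, where $K^{1/r}\ge2$ is a power of two. The coordinates may be positions or other device attributes. For $0<h\le1$, take
$$N(v)=\max\Big\{\max_k\|v_k\|,\ \max_{k\ne l}\frac{\|v_k-v_l\|}{\|p_k-p_l\|_\infty^h}\Big\}.$$
Any nonempty set $S$ can be heard at cost $|S|$.

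**Corollary 1.** For this system and $R\ge5$, with constants depending only on $r$ and $h$,
$$E^\star=\Theta\big(K+K^{\max\{0,\,1/2-h/r\}}R\big)\qquad\text{if }r\ne2h.$$
If $r=2h$, then $E^\star$ is $\Omega(K+R)$ and $O(K+R\log^2K)$.

*Proof.* Here $W=K$ and $\Gamma\ge1$. For orthonormal $e_k$, the family $b_k=K^{-h/r}e_k/\sqrt2$ has $N(b)\le1$. Capturing it requires $K/4$ devices. Hence $\Gamma\ge K^{1/2-h/r}/(4\sqrt2)$, and Theorem 1 gives the lower bounds.

For the upper bounds we use stratified sampling [18], [19]. Divide the grid into $s^r$ equal cubes, where $s$ is a power of two. Draw one uniform device independently from each cube and average. The squared error is at most $s^{-r-2h}$. For $\delta\le1$ this gives
$$q(\delta)\le\min\{K,\ 2^r\delta^{-u}\},\qquad u=\frac{2r}{r+2h}.$$

If $u>1$, apply Proposition 2 with $\delta_1=\delta_2=K^{-1/u}$, $\kappa=u-1$ and $\Gamma'=2^rK^{1/2-h/r}$. If $u<1$, apply it with $\delta_1=\delta_2=1$, $\kappa=1-u$ and $\Gamma'=2^r$. If $u=1$, Proposition 1 gives $\Gamma\le3\cdot2^r$, and Theorem 1 applies. ∎

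For a planar Lipschitz field, polylogarithmically many uploads per step thus suffice after the first sweep. Distant devices may still have very different losses.

### B. Unreliable Uplinks

Let $N=N_2$. There is one action, of cost 1, which represents a round of hovering. It hears each device $k$ independently with probability $p_k>0$. Put $p=\min_kp_k$.

**Corollary 2.** For this system and $R\ge5$,
$$E^\star=\Theta\Big(W+\Big(1+\frac1{p\sqrt K}\Big)R\Big).$$

*Proof.* Give the least reliable device a vector of length $\sqrt K$ and give the others zero. Then $N(b)=1$, $\|\bar b\|=K^{-1/2}$ and $\tau(b)=1/p$. Together with $\Gamma\ge1$, this proves the lower bound.

In $t$ rounds, device $k$ is heard with probability $Q_k\ge1-e^{-pt}$. The Horvitz–Thompson weights $1/(KQ_k)$ [20] have squared error at most $1/(K(e^{pt}-1))$. Put $y=\delta\sqrt K$ and $t=\lceil p^{-1}\ln(1+y^{-2})\rceil$. Then
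$$\delta q(\delta)\le\delta+\frac{y\ln(1+y^{-2})}{p\sqrt K}\le\delta+\frac{4\min\{y,1/y\}^{1/2}}{p\sqrt K}.$$
Apply Proposition 2 with $\delta_1=1$, $\delta_2=K^{-1/2}$ and $\kappa=1/2$. ∎

## VI. Conclusion

For smooth nonconvex personalized FL in high dimension, the worst-case training energy is determined, within a squared logarithm, by the cost of estimating one average over the same medium. Designing a nearly optimal scheduler therefore reduces to designing surveys, which needs no gradient feedback.

We have not determined the best possible logarithmic factor or given an efficient way to find optimal surveys for every medium. Local epochs are covered only when $N\le N_\infty$. Compressed uploads and channels with memory are outside the model.

## Appendix: Proofs

### A. Survey Duality

**Lemma 1 (Repetition).** If a polling rule has expected energy $C$ and captures $b$ with probability $p$, then $C\ge p\,\tau(b)$.

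*Proof.* For $p>0$, repeat the rule independently until an attempt captures $b$. The expected energy is $C/p$, and a superset of a capturing set also captures. ∎

**Proof of Proposition 1.** Let $N(b)\le1$ and $\beta=\|\bar b\|>0$. A survey of error $\beta/2$ satisfies $\mathbb E\|\bar b-\Pi_A\bar b\|^2\le\beta^2/4$. Failure to capture makes this squared distance exceed $3\beta^2/4$, so failure has probability at most $1/3$. Lemma 1 gives $\beta\tau(b)\le3(\beta/2)q(\beta/2)$. This proves the first inequality.

For the second, fix $\delta>0$. We first construct a polling rule for one known family $b$ with $N(b)\le1$.

Given the set $A$ heard so far, form the residual family $b'_k=b_k-\Pi_Ab_k$. By (1), $N(b')\le1$. Stop if $\|\bar b'\|\le\delta/2$. Otherwise capture $b'$ at expected energy at most $(16/15)\Gamma/\|\bar b'\|$, add the heard devices to $A$, and repeat.

The enlarged span is the orthogonal sum of the old span and the span of the newly heard residuals. Each repetition therefore multiplies $\|\bar b'\|$ by at most $\sqrt3/2$. On every run, the sum of $1/\|\bar b'\|$ over the repetitions is at most
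$$\frac{2/\delta}{1-\sqrt3/2}<\frac{15}{\delta}.$$
Thus expected energy $16\Gamma/\delta$ suffices to reach $\|\bar b-\Pi_A\bar b\|\le\delta/2$.

It remains to remove the dependence on $b$. The Gram matrices of families with $N\le1$ form the set
$$\mathcal C=\{G\succeq0:\operatorname{tr}(MG)\le1\text{ for all }M\in\mathcal M\}.$$
It is convex, and it is compact by Assumption 1. With $\pi=(1/K,\dots,1/K)$, put
$$e(G,A)=\inf_{\operatorname{supp}w\subseteq A}(w-\pi)^{\top}G(w-\pi).$$
If $G$ is the Gram matrix of $b$, this equals $\|\bar b-\Pi_A\bar b\|^2$. It is concave and upper semicontinuous in $G$.

Let $\mathcal D$ be the convex set of outcome laws of polling rules with expected energy at most $16\Gamma/\delta$. We have shown that
$$\sup_{G\in\mathcal C}\inf_{\mu\in\mathcal D}\sum_A\mu(A)e(G,A)\le\delta^2/4 .$$

Sion's theorem [21] allows a supremum over a compact convex set to be exchanged with an infimum over a convex set. It requires the function to be concave and upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. Hence a single $\mu\in\mathcal D$ makes the sum at most $\delta^2/2$ for all $G$.

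Apply the theorem again to
$$\sum_A\mu(A)(w_A-\pi)^{\top}G(w_A-\pi),$$
where each $w_A$ is supported on $A$. This expression is linear in $G$ and convex in $(w_A)_A$. We obtain weights that make it at most $\delta^2$ for all $G\in\mathcal C$. They define a survey of error $\delta$, so $q(\delta)\le16\Gamma/\delta$. ∎

### B. Convergence

**Proof of Theorem 2.** Put $D_t=\mathbb E\|\theta_{t+1}-\theta_t\|^2$. Call a survey step $t$ a level-$j$ step if $t$ is an odd multiple of $2^j$, and let $\xi_t$ be its survey error. The survey is independent of the family it is applied to. Assumption 2 and (2) give
$$\mathbb E\|\xi_t\|^2\le\omega_j^24^{-j}\Big(2L^2\,2^j\sum_{i=t-2^j}^{t-1}D_i+8\nu^2\Big).$$

Unrolling the recursion writes $g_t-\bar v(t)$ as a sum of at most one error from each level. Since $\sum_j\omega_j\le1$, Cauchy–Schwarz bounds its squared norm by the sum of the corresponding terms $\|\xi\|^2/\omega_j$.

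A level-$j$ error appears in at most $2^j$ steps. The level-$j$ intervals $[t-2^j,t)$ are disjoint, and there are at most $T2^{-j}$ of them. Therefore
$$\sum_{t<T}\mathbb E\|g_t-\bar v(t)\|^2\le2L^2\sum_{t<T}D_t+8T\nu^2 .$$
By Assumption 1 and (2), $\mathbb E\|\bar v(t)-\nabla F(\theta_t)\|^2\le\nu^2$. Hence
$$\sum_{t<T}\mathbb E\|g_t-\nabla F(\theta_t)\|^2\le4L^2\sum_{t<T}D_t+18T\nu^2 .\tag{4}$$

Smoothness gives the standard descent inequality [7]
$$F(\theta_{t+1})\le F(\theta_t)-\frac{\|\nabla F(\theta_t)\|^2}{6L}-L\|\theta_{t+1}-\theta_t\|^2+\frac{\|g_t-\nabla F(\theta_t)\|^2}{6L}.$$
Sum it and insert (4). The coefficient of $\sum_tD_t$ is $-L/3$, and the convergence bound follows.

For $T=\lceil12R\rceil$ there are at most $1+12R2^{-J}$ full sweeps and at most $12R2^{-j}$ level-$j$ surveys. The expected number of rounds is at most the expected energy divided by $\min_ac_a$, so the expected size is bounded independently of $d$. Taking infima over the polling rules and surveys proves (3). ∎

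**Proof of Proposition 2.** Set $d_j=\min_i|j+\log_2\delta_i|$ and $\omega_j=1/(8(1+d_j)^2)$. Then $\sum_j\omega_j\le\pi^2/12<1$. The hypothesis gives
$$2^{-j}q(\omega_j2^{-j})\le2\Gamma'\,\omega_j^{-1-\kappa}\,2^{-\kappa d_j}.$$
The sum over $j$ is at most a constant depending on $\kappa$ times $\Gamma'$. Let $J\to\infty$ in (3). ∎

### C. Hiding a Survey in Each Stage

Fix a family $b$ with $\beta=\|\bar b\|>0$. We may assume that it lies in $\mathbb R^{K+1}$. Let $U_1,\dots,U_m$ be independent, uniformly random isometric embeddings of $\mathbb R^{K+1}$ into $\mathbb R^D$, and put $z_i=U_i\bar b/\beta$.

Write a backbone as $(x_1,\dots,x_m)\in(\mathbb R^D)^m$. Call it *$i$-shallow* if
$$\langle z_l,x_l\rangle\le\tfrac58\|x_l\|\quad\text{for all }l\ge i .$$
Consider random instances with the following two properties.

- **(P1)** For each $i\le m$ and each $k$, some function $f_k^{(i)}$, determined by $U_1,\dots,U_{i-1}$ and $U_ib_k$, has the same value and gradient as $f_k$ at every $i$-shallow point.
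- **(P2)** $\|\nabla F\|\ge2\varepsilon$ at every $m$-shallow point.

**Lemma 2 (Cost of the stages).** Fix $n$ and let $D$ be sufficiently large in terms of $n$, $m$ and $K$. Every ε-accurate protocol of expected size at most $n$ spends expected energy at least $m\tau(b)/2$ on such a random instance.

*Proof.* Divide the rounds into stages. A stage ends with the first round in which the devices heard during that stage capture $b$.

*Step 1: truncated runs.* Fix the protocol's random seed. Also fix a *script*, consisting of $8n$ heard sets and $8n$ feedback bits. Run the protocol with these sets and bits imposed, and cut it off if its size exceeds $8n$. During stage $i\le m$, answer evaluations using $f_k^{(i)}$. The script alone determines the stages.

Suppose that the set heard so far in stage $i$ is $A$, so $A$ does not capture $b$. By induction on the rounds, the server's state is determined by $U_1,\dots,U_{i-1}$ and $(U_ib_k)_{k\in A}$. Condition on these variables and write
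$$z_i=\frac{U_i\Pi_A\bar b}{\beta}+\frac{U_i(\bar b-\Pi_A\bar b)}{\beta}.$$
The first term has norm less than $1/2$. The second has norm at most 1, and its direction is uniform in a subspace of dimension at least $D-K$. For $l>i$, the vector $z_l$ is uniform on the sphere.

A uniform unit vector in dimension $D'$ has inner product greater than $1/8$ with a given unit vector with probability at most $e^{-D'/128}$ [22]. Thus any point broadcast or output in stage $i$ fails to be $i$-shallow with probability at most $me^{-(D-K)/128}$.

There are $2^{8n(K+1)}$ scripts and at most $8n+1$ points per script. For large $D$, with probability at least $7/8$, no such failure occurs in any script.

*Step 2: the real run.* On this event, (P1) and induction show that a real run of size at most $8n$ agrees, through stage $m$, with the truncated run of its own script. If it stops before stage $m$ ends, its output is $m$-shallow. By (P2), the output then has gradient norm at least $2\varepsilon$.

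By Markov's inequality, the size exceeds $8n$ with probability at most $1/8$. The gradient norm is at least $2\varepsilon$ with probability at most $1/4$. Hence stage $m$ ends with probability at least $1/2$.

*Step 3: energy.* Condition on the instance, the seed and the history before stage $i$. The actions within the stage are then functions of the sets heard, so they form a polling rule. By Lemma 1, the expected energy of stage $i$ is at least $\tau(b)\Pr(\text{stage }i\text{ ends})\ge\tau(b)/2$. Sum over $i$. ∎

### D. The Hard Instances

Each function $f_k$ below is a personalized loss, since we may take $F_k(\theta,\phi_k)=f_k(\theta)+\|\phi_k\|^2/2$.

Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,5/8]$ and 1 on $[3/4,\infty)$. Set
$$\chi_0=1+2\|\psi'\|_\infty,\qquad y_0=4\sqrt{\chi_0},\qquad\lambda=\frac1{4y_0^2},\qquad\gamma=y_0^{-3}.$$
Let $\rho(x)=x/\sqrt{1+\|x\|^2}$, $s_0=1$ and $s_i=\langle z_i,\rho(x_i)\rangle$. Define
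$$H_k(x)=-\sum_{i=1}^m\psi(s_{i-1})\big(\beta+\langle U_ib_k,\rho(x_i)\rangle\big)+\frac{\beta\lambda}2\|x\|^2 .\tag{5}$$
We call the $i$th summand *link $i$*. The average of the $H_k$ is $\beta H$, where
$$H(x)=-\sum_{i=1}^m\psi(s_{i-1})(1+s_i)+\frac\lambda2\|x\|^2 .$$

**Lemma 3 (The chain).** Suppose that $N(b)\le1$. For an absolute constant $\ell$:

1. $N\big((\nabla H_k(x)-\nabla H_k(x'))_k\big)\le\ell\|x-x'\|$.
2. $H(0)-\inf H\le2m$.
3. $\|\nabla H(x)\|\ge\gamma$ whenever $s_m<3/4$.

*Proof.* (1) The map $\rho$ and its first two derivatives are bounded in norm by 1, 1 and 6. Hence the Jacobian of $\Psi_i(x)=\psi(s_{i-1})\rho(x_i)$ is Lipschitz in $(x_{i-1},x_i)$ with an absolute constant $\ell_0$.

The part of the gradient difference that depends on $k$ is $-Bb_k$, where
$$B=\sum_i\big(\mathrm D\Psi_i(x)-\mathrm D\Psi_i(x')\big)^{\top}U_i .$$
Each summand depends on at most two blocks, and each block receives at most two summands. It follows that $\|B\|\le2\ell_0\|x-x'\|$. By (1), this part has $N$-norm at most $2\ell_0\|x-x'\|$.

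The remaining part of $H_k$ is common to all devices. It is a sum of functions of single blocks, and its Hessian is bounded by an absolute constant because $\beta\le1$. Assumption 1 and the triangle inequality give the claim.

(2) We have $H(0)=-1$ and $H\ge-2m$.

(3) Let $i$ be the first index with $s_i<3/4$. Write $s=s_i$ and $y=\sqrt{1+\|x_i\|^2}$. Since $\psi(s_{i-1})=1$,
$$g:=\nabla_{x_i}H=-\frac{\chi}{y}\big(z_i-s\rho(x_i)\big)+\lambda x_i .$$
Here $\chi=1+\psi'(s)(1+s_{i+1})\in[1,\chi_0]$, with $\chi=1$ if $i=m$. Consequently,
$$-\langle g,z_i\rangle=\frac{\chi(1-s^2)}y-\lambda ys,\qquad\langle g,\rho(x_i)\rangle=\lambda\Big(y-\frac1y\Big)-\frac{\chi s}{y^3}.$$

- If $y\ge y_0$, the second quantity is at least $1/(8y_0)-1/(16y_0)\ge\gamma$.
- If $y<y_0$ and $s>0$, the first is at least $7/(16y_0)-3/(16y_0)\ge\gamma$.
- If $y<y_0$ and $s\le0$, the first is at least $y^{-3}\ge\gamma$, because $1-s^2\ge y^{-2}$.

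Both test vectors have norm at most 1, so $\|g\|\ge\gamma$. ∎

### E. Proof of Theorem 1

*Upper bound.* Take $\omega_j=1/J$ in (3). We have $2^{-J}W\le\Gamma/2$, and Proposition 1 bounds the sum in (3) by $16J^2\Gamma$. This gives $E^{\rm blind}\le W+200J^2\Gamma R$.

*The term $\Gamma R$.* Take any $b$ with $N(b)\le1$ and $\beta>0$. Set
$$\sigma=\frac{2\varepsilon\ell}{L\beta\gamma},\qquad c_1=\frac{\gamma^2}{8\ell},\qquad m=\lfloor c_1\beta R\rfloor .$$
If $m\ge1$, define $f_k(\theta)=(L\sigma^2/\ell)H_k(\theta/\sigma)$. By Lemma 3, this instance satisfies Assumption 2, because its initial gap is at most $2m\beta L\sigma^2/\ell\le\Delta$.

Shallowness is invariant under scaling. At an $i$-shallow point, $s_l<5/8$ for every $l\ge i$. All links after link $i$ therefore vanish in a neighborhood of that point, and deleting them gives (P1). Lemma 3(3) gives (P2), since $L\sigma\beta\gamma/\ell=2\varepsilon$.

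Lemma 2 yields $E^\star\ge m\tau(b)/2$, which also holds trivially if $m=0$. Using $\tau(b)\le W$ and taking the supremum over $b$, we obtain
$$E^\star\ge(c_1\Gamma R-W)/2 .\tag{6}$$

*The term $W$.* Let $e_0,\dots,e_K$ be orthonormal, let $\bar e=K^{-1}\sum_{k\ge1}e_k$, and put
$$b_k=e_0+2K(e_k-\bar e).\tag{7}$$
Then $\bar b=e_0$. The vector $e_0+e_l/2$ is orthogonal to every $b_k$ with $k\ne l$. Hence $\|\Pi_A\bar b\|^2\le1/5$ for every proper subset $A$, and $\tau(b)=W$.

Take $m=1$ and
$$f_k(\theta)=\tfrac L2\|\theta\|^2-3\varepsilon\langle U_1b_k,\theta\rangle .$$
The gradient differences are common to all devices, and the initial gap is $9\varepsilon^2/(2L)\le\Delta$. Thus Assumption 2 holds. Property (P1) holds with $f_k^{(1)}=f_k$. At a 1-shallow point,
$$\|\nabla F(\theta)\|^2=\|L\theta-3\varepsilon z_1\|^2\ge9\varepsilon^2\big(1-\tfrac{25}{64}\big)\ge4\varepsilon^2,$$
which is (P2). Lemma 2 gives $E^\star\ge W/2$. Adding twice this inequality to (6) gives $E^\star\ge(W+c_1\Gamma R)/6$.

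*The bound on $J$.* Suppose that $N\le N_\infty$. The family (7) has $N(b)\le3K$, so $\Gamma\ge W/(3K)$ and $J\le\lceil\log_2(6K)\rceil$.

*Local epochs.* Suppose that $K\ge2$ and $N\le N_\infty$. The argument for $W$ is unchanged, because local evaluations of the quadratic instance reveal only $U_1b_k$.

For the chain, split the devices into sets $Z$ and $Z'$, each of size at least $K/3$. Let $b^Z$ equal $(K/|Z|)\bar b$ on $Z$ and zero elsewhere, and define $b^{Z'}$ likewise. Both families have mean $\bar b$ and $N$-norm at most 3.

Use (5) with $3m$ links, assigning them the families $b,b^Z,b^{Z'}$ cyclically. The average is again $\beta H$. Splitting $B$ into three sums proves Lemma 3(1) with $7\ell$ in place of $\ell$. Scale as before, with $c_1$ reduced by a factor of 21.

Stages are still defined by capturing $b$, and stage $i$ now covers links $3i-2$, $3i-1$ and $3i$. In a truncated run, let $A$ be the set heard so far in the stage. Assign each party a *frontier* as follows.

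- The server has frontier $3i-2$. So does every device $k$ for which $A\cup\{k\}$ does not capture $b$.
- Any other device has frontier $3i-1$ if it lies in $Z'$, and frontier $3i$ if it lies in $Z$.

Answer each device with the links after its frontier deleted. Frontiers never decrease. A device of the second kind can be heard only in a round that ends the stage, so the server's state within a stage has the same form as in Lemma 2.

For a device of the first kind, the state depends on $U_{3i-2}$ only through the vectors of the noncapturing set $A\cup\{k\}$, and on no later embedding. For a device of the second kind with frontier $l$, its own vector in link $l$ is zero. Its state therefore depends only on $U_1,\dots,U_{l-1}$.

In every case, Step 1 of Lemma 2 shows that a party with frontier $l$ produces a point that is not $l$-shallow with probability at most $3me^{-(D-K)/128}$. Include the local evaluation points in the union bound. No device's frontier precedes the server's, so on the resulting event all truncated answers are correct. Steps 2 and 3 then give (6) with the smaller constant $c_1$. ∎
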